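# Linked Pipelines: Sharp Learning Rates for One-Sided Sequential Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pipeline of classifiers saves work by dropping unpromising examples early. Its cost has a part that rises with the stopping stage (feature costs and false positives) and a part that falls (false negatives). In this paper, we introduce *linked pipelines*, which use this structure to learn from fewer examples. With both parts scaled to $[0,1]$, $M$ candidate pipelines and $N$ examples, we determine two worst-case expected excess costs, including their leading constants, as $M\to\infty$ and $\ln M/N\to0$.

First, if the two parts of the competitor's cost are bounded by known constants $a,b>0$ with $a+b\le1/2$, the excess total cost is $2\sqrt{\frac{ab}{a+b}\frac{\ln M}{N}}$. Second, suppose the distribution of features and rising costs is known, and a budget on the rising part may be exceeded by a fixed factor $\beta>1$. Then the excess falling cost is $\ln M/(\lambda N)$, where $(e^\lambda-1)/\lambda=\beta$. For a fixed number of stages with total VC dimension $D$, it is $D\ln(N/D)/(\lambda N)$ as $N/D\to\infty$. No noise or realizability condition is needed. Without the extra budget, or with a single linear classifier, the rate cannot beat $N^{-1/2}$. We also give fast-rate bounds for linked runs of arbitrary training algorithms, including the catenary support vector machine.

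## 1 Introduction

Screening is usually done in steps. A wafer is inspected several times before it is finished, a patient takes cheap tests before expensive ones, and an image patch is examined coarsely before it is examined in full. After each step, one either discards the item or pays for the next. The rules that make these decisions are learned from labeled examples, which are often scarce.

Kan and Shelton [1] proposed the catenary support vector machine (catSVM) for learning such rules. They bounded its testing cost by its training loss plus a term of order $N^{-1/2}$. They also observed that their pipeline was more accurate than a single SVM that saw all the features, and suggested that it had lower variance. This raises a basic question: can the structure of a pipeline reduce the amount of data needed for learning?

We show that it can, by up to a quadratic factor, and we determine the gain exactly. The reason is that stopping rules are ordered. Two pipelines can be run side by side until both have stopped. The combination misses an example only if both pipelines miss it, and it pays at most the sum of their feature costs. Learning is slow when the data cannot distinguish between rules that behave differently, and this is just when combining them helps.

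Write $A$ for the rising part of the cost and $B$ for the falling part, each scaled to $[0,1]$. Our results are as follows.

- **The smaller part sets the rate.** Given bounds $A\le a$ and $B\le b$ on a competitor among $M$ pipelines, the expected excess total cost is at most $2\sqrt{\frac{ab}{a+b}\frac{\ln M}N}+\frac{3\ln M}{2N}$. Classical bounds scale with $\sqrt{a+b}$.
- **Budget can replace data.** Suppose we know the distribution of features and rising costs, and may exceed a budget on $A$ by a factor $\beta>1$. Then the expected excess in $B$ is at most $\ln M/(\lambda N)$, where $(e^\lambda-1)/\lambda=\beta$. This is below $5.4\ln M/N$ for 10% more budget and below $0.8\ln M/N$ for twice the budget.
- **Both constants are asymptotically optimal** in the worst case over classes, for fixed $\beta$ and fixed $a,b>0$ with $a+b\le1/2$. For the budgeted problem with a fixed number of stages, we also obtain the exact constant for VC classes.
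- **The fast rate does not require global optimization.** The testing value of $B$ for linked independent runs of any algorithm is, in expectation, at most the training value of one run plus $O(\ln N/N)$. This holds for classes of bounded VC dimension and, after lowering the thresholds by a margin, for kernel classifiers of bounded norm.

## 2 Related Work

The cost-vector formulation of sequential stopping comes from Shelton et al. [2] and was used in [1]. It is related to the detection cascades of Viola and Jones [3]. Recent work studies Bayes-optimal deferral [4], consistent surrogate losses [5], and generalization of early-exit networks [6]. The sample complexity in [6], like that in [1], is quadratic in the inverse accuracy.

One of our training procedures follows Vovk's aggregating strategy [7]. For binary prediction, Cesa-Bianchi et al. [8] obtain an excess error with leading term $\sqrt{(a+b)\ln M/N}$. Our bound agrees with theirs when $a=b$ and has a smaller leading term otherwise. Refined agnostic bounds for VC classes [9] also scale with the total error $a+b$. Helmbold et al. [10] study online tradeoffs between the two kinds of mistakes.

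With one stage, our budgeted problem is a form of Neyman–Pearson classification [11]. For learners that stay within the class, its distribution-free rate is $N^{-1/2}$, up to logarithms, except for very special classes [12]. Fast rates without noise conditions are known when the learner may abstain at a cost below $1/2$ [13,14]. A pipeline has no such extra action.

The closest earlier result is that of Bhaskara et al. [15]. They show that an online player who probes two experts, and is told which is better, has regret independent of the number of rounds. Our starting point is that a pipeline obtains the better falling cost without being told. Given this observation, the order $\ln M/N$ for finite classes and $\beta=2$ follows from their work, and we use their idea of drawing two experts. To our knowledge, the exact constants, the dependence on $ab/(a+b)$, and the bounds for arbitrary training algorithms are new. Independent runs were used by Aden-Ali et al. [16] to obtain optimal rates in the realizable case.

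We borrow several proof techniques. The logarithmic transform in Lemma 2 appears in Catoni's bounds [17]. Theorem 3 uses the mutual information method [18,19], and Theorem 4 uses Gaussian perturbation [20]. Theorem 5 adapts Audibert's two-step estimator [21]. Lemma 4 is a standard strong converse argument from channel coding.

## 3 Sequential Stopping Problem

There are $S$ stages. An example has features $x$, of which $x_j$ are available at stage $j$. It also has costs $c_1,\dots,c_{S+1}$, where $c_j$ is paid for stopping at stage $j$ and $c_{S+1}$ for acceptance. A pipeline $f=(f_1,\dots,f_S)$ stops at

$$\tau_f(x)=\min\{j: f_j(x_j)<0\},$$

with $\tau_f(x)=S+1$ if there is no such $j$. More generally, a *stopping rule* $\sigma$ may base its decision at stage $j$ on $x_1,\dots,x_j$ and on independent randomness.

We write the costs as $c_j=c_0+A_j+B_j$, where

$$0=A_1\le\dots\le A_{S+1}\le1,\qquad 1\ge B_1\ge\dots\ge B_{S+1}=0. \tag{1}$$

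Any bounded set of cost vectors has this form after a common rescaling: take $A_j=\sum_{i<j}(c_{i+1}-c_i)_+$ and $B_j=\sum_{i\ge j}(c_i-c_{i+1})_+$. The unit of cost is then the largest total rise or total fall. Any other decomposition satisfying (1) may be used. In the experiments of [1], it is natural to let $A$ collect the feature costs and the false positive penalty, and to let $B$ be the false negative penalty.

The term $c_0$ does not affect comparisons, so we drop it. An example is thus a triple $(x,A,B)$ drawn from an arbitrary distribution $P$. We write

$$A(\sigma)=\mathbf E[A_\sigma],\qquad B(\sigma)=\mathbf E[B_\sigma],\qquad L(\sigma)=A(\sigma)+B(\sigma),$$

and abbreviate $A(\tau_f)$ to $A(f)$, and likewise for $B$ and $L$. Hats denote training averages. A learner receives $N$ independent examples and returns a stopping rule. An outer $\mathbf E$ averages over the training set and the learner's randomness. All maps are assumed measurable.

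A class $F=F_1\times\dots\times F_S$ has *total dimension* $D=\sum_jd_j$, where $d_j$ is the VC dimension of $\{I[f_j\ge0]:f_j\in F_j\}$.

We consider two goals. The first, as in [1], is to minimize $L$. The second is to minimize $B$ subject to a budget on $A$. A *budgeted problem* consists of a class $F$, a budget $a\ge0$, and the distribution of $(x,A)$. All three are known to the learner, and $F_a=\{f\in F:A(f)\le a\}$ is assumed nonempty. When $A$ is the feature cost, this models abundant unlabeled data. A learner is *$\beta$-feasible* if $\mathbf EA(\sigma)\le\beta a$ for every $P$ with the given marginal.

## 4 Linked Pipelines

We first describe a way to combine pipelines and bound its loss. We then choose the combination to suit each goal.

### 4.1 Loss Bound

Let $\rho$ be a distribution over pipelines, and let

$$p_j(x)=\rho\{f:\tau_f(x)>j\}$$

be the weight of those still running after stage $j$. A *link* is a nondecreasing function $g:[0,1]\to[0,1]$. The *linked pipeline* $\sigma$ draws $U$ uniformly from $[0,1]$ and stops at the first $j$ with $U\ge g(p_j(x))$, accepting if there is none.

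This is a stopping rule because $p_j$ depends only on $x_1,\dots,x_j$. Since $p_j$ is nonincreasing in $j$, we have $\Pr(\sigma>j\mid x)=g(p_j(x))$.

**Lemma 1.** *Let $\lambda,\mu,\lambda',\mu'\ge0$, and suppose that for all $p\in[0,1]$,*

$$\lambda'(1-g(p))\le-\ln\big(p+(1-p)e^{-\lambda}\big),\qquad \mu'g(p)\le-\ln\big(1-p+pe^{-\mu}\big). \tag{2}$$

*Then for every $\rho$ and every example,*

$$\mathbf E_U[\lambda'B_\sigma+\mu'A_\sigma]\le-\ln\mathbf E_{f\sim\rho}\exp(-\lambda B_{\tau_f}-\mu A_{\tau_f}). \tag{3}$$

*Proof.* Write $\tau=\tau_f(x)$ and $\Psi(V)=-\ln\mathbf E_\rho e^{-V}$. The sequence $e^{-\lambda B_j}$ is nondecreasing and $e^{-\mu A_j}$ is nonincreasing. Hence $e^{-\lambda B_\tau}$ and $e^{-\mu A_\tau}$ have nonpositive covariance, which gives

$$\Psi(\lambda B_\tau+\mu A_\tau)\ge\Psi(\lambda B_\tau)+\Psi(\mu A_\tau).$$

Next, expand the costs in increments:

$$B_\tau=\sum_{j=1}^S(B_j-B_{j+1})I[\tau\le j],\qquad A_\tau=\sum_{j=1}^S(A_{j+1}-A_j)I[\tau>j].$$

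In each sum, the coefficients are nonnegative and total at most one. By Hölder's inequality $\Psi$ is concave, and $\Psi(0)=0$. Using (2),

$$\Psi(\lambda B_\tau)\ge\sum_j(B_j-B_{j+1})\Psi(\lambda I[\tau\le j])\ge\lambda'\sum_j(B_j-B_{j+1})(1-g(p_j))=\lambda'\mathbf E_UB_\sigma.$$

In the same way, $\Psi(\mu A_\tau)\ge\mu'\mathbf E_UA_\sigma$. ∎

Note that the number of stages does not appear in (3).

### 4.2 Choosing the Link

**A Link for Budgets.** For $\beta>1$, let $\lambda(\beta)$ be the positive solution of

$$\frac{e^\lambda-1}{\lambda}=\beta.$$

We have $\lambda(\beta)\sim2(\beta-1)$ as $\beta\to1$, $\lambda(2)\approx1.256$, and $\lambda(\beta)\sim\ln\beta$ as $\beta\to\infty$.

Let $K$ take values in $\{\lfloor\beta\rfloor,\lceil\beta\rceil\}$ and have mean $\beta$. Define

$$g_\beta(p)=1-\mathbf E(1-p)^K.$$

This link has a simple implementation: draw $K$ pipelines independently from $\rho$ and continue while at least one of them is still running. Since $g_\beta(p)\le\beta p$,

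$$A(\sigma)\le\beta\,\mathbf E_{f\sim\rho}A(f). \tag{4}$$

**Lemma 2.** *For every $\mu\ge0$, the link $g_\beta$ satisfies (2) with $\lambda'=\lambda=\lambda(\beta)$ and $\mu'=(1-e^{-\mu})/\beta$.*

*Proof.* Put $q=1-p$ and $s=1-e^{-\lambda}$. Then

$$-\frac1\lambda\ln(p+qe^{-\lambda})=\sum_{k\ge1}\frac{s^k}{k\lambda}\,q^k.$$

The weights $s^k/(k\lambda)$ sum to one, and their mean is $s/(\lambda(1-s))=\beta$. The piecewise linear interpolation of $k\mapsto q^k$ is convex, and its value at $\beta$ is $1-g_\beta(p)$. Jensen's inequality gives the first condition. The second follows from $g_\beta(p)\le\beta p$ and $-\ln(1-t)\ge t$. ∎

**A Link for Total Cost.** For $u,v\in(0,1)$, set

$$\eta=\ln\big((1+u)(1+v)\big),\qquad\lambda=\eta-\ln(1-u^2),\qquad\mu=\eta-\ln(1-v^2), \tag{5}$$

$$g_{u,v}(p)=\max\Big\{0,\;1+\tfrac1\eta\ln\big(p+(1-p)e^{-\lambda}\big)\Big\}.$$

**Lemma 3.** *With the parameters (5), the link $g_{u,v}$ satisfies (2) with $\lambda'=\mu'=\eta$.*

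*Proof.* The first condition is immediate, as is the second when $g_{u,v}(p)=0$. For the remaining case, note that $e^{-\lambda}=(1-u)/(1+v)$ and $e^{-\mu}=(1-v)/(1+u)$. With $w=pv-(1-p)u$,

$$\big(p+(1-p)e^{-\lambda}\big)\big(1-p+pe^{-\mu}\big)=\frac{1+w}{1+v}\cdot\frac{1-w}{1+u}\le e^{-\eta}.$$

Taking logarithms gives the second condition. ∎

### 4.3 Training

**Exponential Weights.** Suppose $F$ is finite. Let $\ell_i(f)$ be the value of $\lambda B_{\tau_f}+\mu A_{\tau_f}$ on the $i$-th example. For $t=0,\dots,N$, let

$$\rho_t(f)\propto\exp\Big(-\sum_{i\le t}\ell_i(f)\Big).$$

Choose $t$ uniformly and return the linked pipeline of $\rho_t$.

**Independent Runs.** Take any training algorithm and split the data into $\lceil\beta\rceil$ parts of $n$ examples each. Run the algorithm independently on $K$ of the parts. At test time, continue while at least one of the resulting pipelines is running. Averaged over the training data, this is the link $g_\beta$ applied to the distribution $\rho$ of the algorithm's output. At most two runs are needed when $\beta\le2$.

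### 4.4 Extension to Cascades

Replacing $g(p)$ by $1-g(1-p)$ exchanges the two conditions in (2). Each upper bound below therefore has a mirror image with $A$ and $B$ exchanged. The mirror image of $g_\beta$ stops as soon as any of the $K$ pipelines stops. For $S=1$, this is an ordinary cascade of $K$ classifiers. It accepts a factor $\beta$ on the false negatives in return for a fast rate on the false positives.

## 5 Performance Bounds

To state the main result, we need the following worst-case quantities.

**Definition 1.** *Fix $S\ge1$. Let*

$$\mathcal R_{a,b}(M,N)=\sup_{|F|\le M}\ \inf_{\text{learner}}\ \sup_{P,f}\ \big[\mathbf EL(\sigma)-L(f)\big],$$

*where $f\in F$ must satisfy $A(f)\le a$ and $B(f)\le b$ under $P$. Let*

$$\mathcal E_\beta(M,N)=\sup_{\text{problem}}\ \inf_{\beta\text{-feasible}}\ \sup_P\ \Big[\mathbf EB(\sigma)-\inf_{f\in F_a}B(f)\Big],$$

*where the outer supremum is over budgeted problems with $|F|\le M$, and $P$ has the given marginal. Define $\mathcal E^{\rm vc}_\beta(D,N)$ in the same way, using classes of total dimension at most $D$.*

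**Theorem 1.** *Fix $S\ge1$, $\beta>1$, and $a,b>0$ with $a+b\le1/2$. As $M\to\infty$ and $\ln M/N\to0$,*

$$\mathcal R_{a,b}(M,N)=(2+o(1))\sqrt{\frac{ab}{a+b}\cdot\frac{\ln M}{N}},\qquad \mathcal E_\beta(M,N)=(1+o(1))\frac{\ln M}{\lambda(\beta)N}.$$

*As $N/D\to\infty$ with $D\ge1$,*

$$\mathcal E^{\rm vc}_\beta(D,N)=(1+o(1))\frac{D\ln(N/D)}{\lambda(\beta)N}.$$

The upper bounds follow from Theorem 2 below. The lower bounds are proved in Section 6.

### 5.1 Exponential Weights

**Theorem 2.** *Exponential weights, with a suitable link, gives the following guarantees.*

*(i) Let $|F|=M\ge2$, let $a,b>0$ be given, and put $H=ab/(a+b)$. For every $P$ and every $f\in F$ with $A(f)\le a$ and $B(f)\le b$,*

$$\mathbf EL(\sigma)\le L(f)+2\sqrt{\frac{H\ln M}{N}}+\frac{3\ln M}{2N}.$$

*(ii) For a budgeted problem with $|F|\le M$ and any $\beta>1$, there is a $\beta$-feasible learner with*

$$\mathbf EB(\sigma)\le\min_{f\in F_a}B(f)+\frac{\ln M}{\lambda(\beta)N}.$$

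*(iii) For a budgeted problem of total dimension $D$, where $1\le D\le N$, and any $\beta>1$, there is a $\beta$-feasible learner with*

$$\mathbf EB(\sigma)\le\inf_{f\in F_a}B(f)+\frac{D\ln(30SN/D)}{\lambda(\beta)N}+\frac{2D}N.$$

*Proof.* Introduce an independent $(N+1)$-st example. For every $f\in F$, telescoping gives

$$\sum_{t=0}^N-\ln\mathbf E_{\rho_t}e^{-\ell_{t+1}}=-\ln\Big(\frac1{|F|}\sum_{f'\in F}e^{-\sum_{i=1}^{N+1}\ell_i(f')}\Big)\le\sum_{i=1}^{N+1}\ell_i(f)+\ln M.$$

Apply Lemma 1 to each term on the left. Example $t+1$ is independent of $\rho_t$, so taking expectations and dividing by $N+1$ yields

$$\mathbf E[\lambda'B(\sigma)+\mu'A(\sigma)]\le\lambda B(f)+\mu A(f)+R,\qquad R=\frac{\ln M}N. \tag{6}$$

(i) Use Lemma 3 with $u=za/(a+b)$ and $v=zb/(a+b)$, where $z\in(0,1)$. By (5) and (6),

$$\mathbf EL(\sigma)-L(f)\le\frac{-b\ln(1-u^2)-a\ln(1-v^2)+R}{\eta}.$$

Since $bu^2+av^2=Hz^2$ and $u,v\le z$, the first two terms of the numerator total at most $Hz^2/(1-z^2)$. Also,

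$$\eta\ge\ln(1+z)\ge\frac{2z}{2+z}\ge\frac z{1+z}.$$

The excess is therefore at most $Hz/(1-z)+R(1/z+1/2)$. Choose $z$ so that $z/(1-z)=\sqrt{R/H}$.

(ii) Run the procedure on $F_a$ with the link $g_\beta$ and $\mu=0$. Feasibility follows from (4). The bound follows from Lemma 2 and (6).

(iii) We use Haussler's theorem [22]: under any distribution, a class of indicator functions of VC dimension $d$ has an $L_1$ cover of radius $\epsilon\in(0,1]$ with at most $e(d+1)(2e/\epsilon)^d$ members. For $d\ge1$, this is at most $(30/\epsilon)^d$.

Cover stage $j$ at radius $d_j/N$ under the known feature distribution. A stage with $d_j=0$ has only one decision rule and can be ignored. Group the members of $F_a$ by their nearest centers at all stages, and keep one member of each group. Two pipelines in a group stop at different stages with probability at most $2D/N$, so their values of $B$ differ by at most $2D/N$. The logarithm of the number of groups is at most

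$$\sum_jd_j\ln\frac{30N}{d_j}\le D\ln\frac{30SN}D,$$

because the distribution $(d_j/D)_j$ has entropy at most $\ln S$. Apply (ii) to the retained pipelines. ∎

Note that $H\le\min(a,b)$. If only $a$ is known, we may take $b=1$. A competitor with a small rising cost can therefore be matched quickly, however many false negatives it makes.

### 5.2 Arbitrary Training Algorithms

The catSVM optimizer need not reach a global minimum. The next two results make no assumption about the quality of the optimization.

**Theorem 3.** *Let an algorithm map a sample $Z$ of size $n$ to a pipeline $W$. Let $\sigma$ link independent runs as in Section 4.3, and put $\lambda=\lambda(\beta)$. Then $\mathbf EA(\sigma)\le\beta\,\mathbf EA(W)$ and*

$$\mathbf EB(\sigma)\le\mathbf E\hat B(W)+\Gamma. \tag{7}$$

*If $\lambda\le1/4$, then also*

$$\mathbf EL(\sigma)\le\mathbf E\big[\hat L(W)+2\lambda\hat A(W)\big]+\Gamma. \tag{8}$$

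*Here we may take $\Gamma=\mathcal I(W;Z)/(\lambda n)$, where $\mathcal I$ is mutual information. If $W$ always lies in a class of total dimension $D$, we may instead take*

$$\Gamma=\frac{3D\ln(m+1)}{\lambda n}+\frac3m,\qquad m=\lceil\beta\rceil n+1.$$

*Proof.* Let $\rho$ be the distribution of $W$. The bound on $A$ is (4). Write $\ell(f,z)$ for $\lambda B_{\tau_f}+\mu A_{\tau_f}$ on example $z$. The variational formula for relative entropy gives

$$-\ln\mathbf E_{f\sim\rho}e^{-\ell(f,Z_i)}\le\mathbf E[\ell(W,Z_i)\mid Z_i]+\mathrm{KL}(P_{W\mid Z_i}\,\|\,\rho).$$

The last term has expectation $\mathcal I(W;Z_i)$. Because the examples are independent, $\sum_i\mathcal I(W;Z_i)\le\mathcal I(W;Z)$. Taking expectations, averaging over $i$, and applying Lemmas 1 and 2, we obtain

$$\lambda\,\mathbf EB(\sigma)+\frac{1-e^{-\mu}}\beta\,\mathbf EA(\sigma)\le\mathbf E[\lambda\hat B(W)+\mu\hat A(W)]+\frac{\mathcal I(W;Z)}n.$$

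Setting $\mu=0$ gives (7). For (8), set $\mu=\lambda+2\lambda^2$. When $\lambda\le1/4$,

$$1-e^{-\mu}\ge\mu-\tfrac12\mu^2\ge\lambda+\tfrac78\lambda^2\ge e^\lambda-1=\beta\lambda,$$

so the coefficient of $\mathbf EA(\sigma)$ is at least $\lambda$.

For the second choice of $\Gamma$, draw a pool of $m^3$ independent examples. Apply the result just proved to the uniform distribution on the pool, replacing $W$ by its vector of stopping stages on the pool. By Sauer's lemma, this vector takes at most $(m^3+1)^D$ values. The information term is thus at most $3D\ln(m+1)$.

This experiment uses $m$ draws with replacement: $\lceil\beta\rceil n$ for training and one for testing. Their indices are distinct except with probability at most $1/(2m)$. Given distinct indices, and averaged over the pool, the draws are independent with distribution $P$. Their joint law is therefore within total variation $1/(2m)$ of $P^m$.

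In both (7) and (8), the testing cost minus the training term is the expectation of a function of these draws, and that function has a range of length at most $4.5$. Passing to $P^m$ changes the expectation by at most $3/m$. ∎

As an application, split $N\ge2$ examples in half and let the algorithm minimize $\hat L+2\lambda\hat A$ over $F$. Given $a\ge0$, take $\lambda=\min\{1/4,\sqrt{D\ln N/(aN)}\}$. For $D\ge1$, inequality (8) shows that every $f\in F$ with $A(f)\le a$ satisfies

$$\mathbf EL(\sigma)\le L(f)+O\Big(\sqrt{\frac{aD\ln N}N}+\frac{D\ln N}N\Big). \tag{9}$$

This requires no knowledge of the feature distribution.

We now turn to kernels. Let $f_j$ lie in a separable reproducing kernel Hilbert space $\mathcal H_j$ whose kernel satisfies $K_j(x_j,x_j)\le\kappa^2$. A bias can be included by adding a constant to the kernel. Write $\Omega(f)=\sum_j\|f_j\|^2_{\mathcal H_j}$, and let $f+\gamma$ be the pipeline with all thresholds lowered by $\gamma$.

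**Theorem 4.** *Let any algorithm map $n$ examples to a kernel pipeline $f$, and fix $\gamma>0$ and $\beta>1$. Let $\sigma$ link the pipelines $f+\gamma$ from independent runs. Then $\mathbf EA(\sigma)\le\beta\,\mathbf EA(f+\gamma)$ and*

$$\mathbf EB(\sigma)\le\mathbf E\hat B(f)+\frac{4\kappa^2\,\mathbf E\Omega(f)\,\ln((\beta+1)Sn)}{\gamma^2\lambda(\beta)\,n}+\frac1n.$$

*Proof.* The bound on $A$ is again (4). Put $\epsilon=1/((\beta+1)n)$ and $s^2=\gamma^2/(8\kappa^2\ln(S/\epsilon))$. Add independent $N(0,s^2)$ noise to the coordinates of each $f_j$ in an orthonormal basis, and let $W$ be the noisy coordinates. Comparing their conditional law with that of pure noise gives

$$\mathcal I(W;Z)\le\frac{\mathbf E\Omega(f)}{2s^2}.$$

At any fixed example, the noise changes the score of stage $j$ by an almost surely convergent series $\xi_j$. This is a centered Gaussian of variance at most $s^2\kappa^2$. Each of the events $\{\min_j\xi_j<-\gamma/2\}$ and $\{\max_j\xi_j>\gamma/2\}$ therefore has probability at most $\epsilon$.

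Apply (7) to the noisy pipeline $f+\xi+\gamma/2$. Outside the first event, it stops no earlier than $f$. Its expected training value of $B$ is thus at most $\mathbf E\hat B(f)+\epsilon$. Outside the second event, it stops no later than $f+\gamma$. Replacing the $K$ noisy pipelines by the corresponding $f+\gamma$ thus increases the expected testing value of $B$ by at most $\beta\epsilon$. Adding these terms proves the bound. ∎

The kernel bound in [1] is a weighted sum of terms of order $\|f_j\|/\sqrt n$. For the falling cost, linking replaces it by $\sum_j\|f_j\|^2/n$, up to a logarithm.

### 5.3 A Bound with High Probability

The preceding bounds hold in expectation. For twice the budget, a greedy procedure in the style of cascade training gives a fast rate with high probability. Let $f\vee f'$ be the rule that stops at $\max(\tau_f,\tau_{f'})$.

**Theorem 5.** *Consider a budgeted problem with $|F|\le M$. Choose $\hat f\in F_a$ to minimize $\hat B$, and then choose $f'\in F_a$ to minimize $\hat B(\hat f\vee f')$. The rule $\sigma=\hat f\vee f'$ has $A(\sigma)\le2a$, and with probability at least $1-\delta$,*

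$$B(\sigma)\le\min_{f\in F_a}B(f)+\frac{5\ln M+\frac52\ln(1/\delta)}N.$$

*Proof.* The bound on $A$ holds because a maximum of nonnegative numbers is at most their sum. Let $f^*$ attain the minimum, and put $\Delta=\hat B(f^*)-\hat B(\sigma)$. Let $r(\cdot,\cdot)$ be the training average of the absolute difference between the falling costs of two rules. The falling cost of $f\vee f'$ is the smaller of those of $f$ and $f'$. Hence

$$\hat B(\sigma)\le\hat B(\hat f\vee f^*)=\tfrac12\big(\hat B(\hat f)+\hat B(f^*)-r(\hat f,f^*)\big)\le\hat B(f^*)-\tfrac12r(\hat f,f^*),$$

$$\hat B(\sigma)=\hat B(\hat f)-r(\sigma,\hat f)\le\hat B(f^*)-r(\sigma,\hat f).$$

By the triangle inequality, $r(\sigma,f^*)\le3\Delta$. In other words, with $V=B_\sigma-B_{\tau_{f^*}}$, the training average of $V+|V|/3$ is nonpositive.

On $[-1,1]$ we have $\exp(-\frac25(V+|V|/3))\le1-\frac25V$. To see this, check the points $-1,0,1$ and use convexity on each half. For a fixed pair of pipelines, Markov's inequality now bounds the probability of a nonpositive training average by $\exp(-\frac25N\,\mathbf EV)$. A union bound over at most $M^2$ pairs completes the proof. ∎

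## 6 Lower Bounds

Our constructions use one stage. They extend to any $S$ by adding stages that have no new features, no change in cost, and a single decision rule. The first two rest on the fact that, with slightly less than $\ln r$ nats of information, the posterior over $r$ alternatives remains diffuse.

**Lemma 4.** *Let $\theta$ be uniform on $\{1,\dots,r\}$, let the data have law $P_\theta$, and let $\pi$ be the posterior. Suppose the densities $\Lambda_u=dP_u/dP_0$ exist for some probability law $P_0$. If, under each $P_u$, the variable $\ln\Lambda_u$ has mean at most $(1-\epsilon)\ln r$ and variance at most $C\ln r$, then*

$$\mathbf E\sum_u\pi_u^2\le2r^{-\epsilon/4}+\frac{4C}{\epsilon^2\ln r}.$$

*Proof.* Put $\bar\Lambda=r^{-1}\sum_u\Lambda_u$ and $t=r^{-\epsilon/4}$. We have $\mathbf E\sum_u\pi_u^2=\mathbf E\pi_\theta$ and $\pi_\theta=\Lambda_\theta/(r\bar\Lambda)$. The data have density $\bar\Lambda$ with respect to $P_0$, so $\Pr(\bar\Lambda<t)\le t$. By Chebyshev's inequality, $\Pr(\Lambda_\theta>rt^2)\le4C/(\epsilon^2\ln r)$. Outside these two events, $\pi_\theta\le t$. ∎

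In Sections 6.1 and 6.2, we fix $\epsilon\in(0,1/2)$, take the limit in Theorem 1, and then let $\epsilon\to0$.

### 6.1 Total Cost

We use ordinary binary classification. A positive example has $B=(1,0)$ and $A=0$. A negative example has $A=(0,1)$ and $B=0$. Put

$$\nu=2(a+b),\qquad p=\frac a{a+b},\qquad q=1-p,\qquad z=\sqrt{\frac{(1-2\epsilon)\ln M}{HN}},$$

where $H=ab/(a+b)$. Then $\nu pq=2H$ and $z\to0$.

With probability $1-\nu$, the example is a special negative point that all candidates reject. Otherwise, $x\in\{0,1\}^M$ has independent Bernoulli($p$) coordinates $x^{(u)}$, and candidate $u$ accepts when $x^{(u)}=1$. For a uniformly chosen hidden index $\theta$, the label $y\in\{-1,1\}$ satisfies

$$\mathbf E[y\mid x]=z(x^{(\theta)}-p).$$

Candidate $\theta$ has $A=\nu p(1-zq)/2\le a$ and $B=\nu q(1-zp)/2\le b$.

Let $P_0$ be the law of the sample when $z=0$. A nonspecial example contributes $\ln(1+yw)$ to $\ln\Lambda_\theta$, where $w=z(x^{(\theta)}-p)$. Given $x$, this has mean $w^2/2+O(w^4)$ and second moment $O(w^2)$. Thus $\ln\Lambda_\theta$ has mean

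$$NHz^2(1+O(z^2))=(1-2\epsilon+o(1))\ln M$$

and variance $O(\ln M)$. By Lemma 4, $\mathbf E\sum_u\pi_u^2\to0$.

A rule that accepts $x$ with probability $h(x)$ improves on rejecting everything by at most $\nu z\,\mathbf E[h(x)(x^{(\theta)}-p)]$. Candidate $\theta$ gains exactly $\nu zpq=2Hz$. The learner's average gain is at most

$$\nu z\,\mathbf E\Big|\sum_u\pi_u(x^{(u)}-p)\Big|\le\nu z\sqrt{pq\,\mathbf E\sum_u\pi_u^2}=o(z).$$

Its excess cost is therefore at least $(2-o(1))Hz$ for some $\theta$. This proves the lower bound on $\mathcal R_{a,b}$.

### 6.2 Budgeted Cost

Write $\lambda=\lambda(\beta)$, and note that $e^\lambda>\beta$. Let $d\ge1$ and $r$ be integers with

$$r\to\infty,\qquad\frac{dr\ln r}N\to0. \tag{10}$$

The feature $x=(i,u)$ is uniform on a grid with $d$ rows and $r$ columns. Every example has $A=(0,1)$ and $B=(y,0)$, where $y\in\{0,1\}$. A candidate accepts exactly one cell in each row. This class has $r^d$ members and VC dimension $d$, and every member meets the budget $a=1/r$.

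Choose hidden columns $\theta_1,\dots,\theta_d$ independently and uniformly. Let $y=1$ with probability $e^\lambda\zeta$ in the cells $(i,\theta_i)$ and with probability $\zeta$ elsewhere, where

$$\zeta=\frac{(1-2\epsilon)\,dr\ln r}{N\lambda(e^\lambda-\beta)}\to0.$$

Let $\pi_{iu}$ be the posterior probability that $\theta_i=u$, given the data and the other hidden columns. We apply Lemma 4, taking $P_0$ to be the law in which row $i$ has no hidden cell. One example contributes to the log-likelihood ratio as follows:

- $\lambda$, with probability $e^\lambda\zeta/(dr)$;
- $\ln\frac{1-e^\lambda\zeta}{1-\zeta}=-(e^\lambda-1)\zeta+O(\zeta^2)$, with probability $(1-e^\lambda\zeta)/(dr)$;
- zero otherwise.

Since $e^\lambda-1=\lambda\beta$, the total has mean

$$\frac{N\zeta}{dr}\big(\lambda(e^\lambda-\beta)+O(\zeta)\big)=(1-2\epsilon+o(1))\ln r$$

and variance $O(\ln r)$. Hence $\mathbf E\sum_u\pi_{iu}^2\to0$, uniformly in $i$.

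Let $h_{iu}$ be the probability, given the data, that a $\beta$-feasible learner accepts cell $(i,u)$. Feasibility gives $\mathbf E\sum_{i,u}h_{iu}\le\beta d$. By the Cauchy–Schwarz inequality and $h_{iu}^2\le h_{iu}$,

$$\frac1d\,\mathbf E\sum_ih_{i\theta_i}=\frac1d\,\mathbf E\sum_{i,u}h_{iu}\pi_{iu}\le\sqrt{\frac\beta d\,\mathbf E\sum_{i,u}\pi_{iu}^2}\to0.$$

The learner's average excess over the candidate that accepts the hidden cells is therefore

$$\frac\zeta{dr}\,\mathbf E\sum_i\Big(e^\lambda-\sum_uh_{iu}-(e^\lambda-1)h_{i\theta_i}\Big)\ge\frac\zeta r\big(e^\lambda-\beta-o(1)\big)=(1-2\epsilon-o(1))\frac{d\ln r}{\lambda N}.$$

It remains to choose $d$ and $r$. For finite classes, take

$$r=\big\lfloor\min\{\ln M,\sqrt{N/\ln M}\}\big\rfloor,\qquad d=\lfloor\ln M/\ln r\rfloor.$$

Then $r^d\le M$ and $d\ln r\sim\ln M$. For VC classes, take $d=D$ and $r=\lfloor(N/D)/\ln^2(N/D)\rfloor$, so that $\ln r\sim\ln(N/D)$. Both choices satisfy (10). This completes the proof of Theorem 1. ∎

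### 6.3 Comparison with a Single Classifier

Finally, we show that the fast rate can fail if either the combination of classifiers or the extra budget is removed.

**Theorem 6.** *Let $F$ be the class of affine classifiers on $\mathbb R^d$, and let $N\ge d$.*

*(i) For every learner that returns a possibly random member of $F$, there are $P$ and $f\in F$ with $A(f)=0$ and*

$$\mathbf EL(\sigma)-L(f)\ge\tfrac1{64}\sqrt{d/N}.$$

*There is also a budgeted problem on which, for every $\beta$, all such learners that are $\beta$-feasible have worst-case excess falling cost at least $\frac1{64}\sqrt{d/N}$.*

*(ii) There is a budgeted problem for $F$ on which every $1$-feasible learner, whatever it returns, has worst-case excess falling cost at least $\frac1{64}\sqrt{d/N}$.*

*Proof.* Put mass $1/2$ on the origin and mass $1/(4d)$ on each point $se_i$, where $s=\pm1$. Let $B=(y,0)$, with $y=0$ at the origin. For a uniform $\theta\in\{-1,1\}^d$, let

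$$\Pr(y=1\mid se_i)=\tfrac12+\gamma s\theta_i,\qquad\gamma=\tfrac18\sqrt{d/N}.$$

The competitor is $f(x)=\theta\cdot x-1/2$. Let $h_{i,s}$ be the learner's probability of accepting $se_i$, and suppose that

$$\mathbf E\sum_{i,s}h_{i,s}\le d. \tag{11}$$

Put $u=\frac1d\sum_i\mathbf E(1-h_{i,\theta_i})$ and $v=\frac1d\sum_i\mathbf Eh_{i,-\theta_i}$. Condition (11) says that $v\le u$. The relative entropy between two sample laws that differ only in $\theta_i$ is at most

$$\frac N{2d}\cdot\frac{4\gamma^2}{1/4-\gamma^2}\le\frac2{15}.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Thus $\mathbf E[h_{i,\theta_i}-h_{i,-\theta_i}]\le1/2$, which gives $u+v\ge1/2$ and hence $u\ge1/4$. The average excess falling cost is

$$\tfrac14\big[(\tfrac12+\gamma)u-(\tfrac12-\gamma)v\big]\ge\frac{\gamma u}2\ge\tfrac1{64}\sqrt{d/N}.$$

For (i), let $A=(0,1)$ at the origin and $A=0$ elsewhere, so that $A(f)=0$. A classifier that accepts the origin has total cost at least $1/2$, whereas rejecting everything costs $1/4$. We may therefore assume that the origin is rejected. With budget $a=0$, this is forced. An affine classifier that rejects the origin cannot accept both $e_i$ and $-e_i$, so (11) holds.

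For (ii), let $A=0$ at the origin and $A=(0,1)$ elsewhere, with budget $a=1/4=A(f)$. Then $1$-feasibility implies (11). ∎

Compare part (i) with (9) at $a=0$. In the worst case, a single linear classifier needs on the order of $d/\epsilon^2$ examples to reach excess cost $\epsilon$. Two linked linear classifiers need on the order of $d/\epsilon$, up to a logarithm.

Exchanging acceptance and rejection gives the same separation between a single classifier and a two-classifier cascade, when the competitor has no false negatives. A cascade can thus be statistically better than a single classifier even if all of its stages see the same features. This is a different mechanism from the one suggested in [1], which relies on simpler early stages.

## 7 Conclusion

The order on stopping rules has a statistical value, and linked pipelines attain it with the best possible leading constants in the regimes of Theorem 1. For total cost, the rate depends on $ab/(a+b)$ and not on $a+b$. For a budget on known costs, any fixed percentage of slack changes the worst-case rate from $N^{-1/2}$ to $N^{-1}$, with an unavoidable logarithm for VC classes. The same orders, up to a logarithm, are achieved by running empirical minimization on separate parts of the data.

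Our results concern sample size. Exponential weights may be expensive to compute, and linking independent runs does not repair a poor optimizer. The exact constants are for expected costs and worst-case classes, and we have not tested the methods experimentally. It remains open to find the exact total-cost constant for VC classes. The budget results also use the fact that stopping later never increases the miss cost, so a two-sided version, in which a later stage can overturn a correct decision, would need a different argument.

## References

1. Kan, K.F., Shelton, C.R.: Catenary support vector machines. In: ECML PKDD (2008)
2. Shelton, C.R., Huie, W., Kan, K.F.: Chained boosting. In: NIPS, pp. 1281–1288 (2007)
3. Viola, P., Jones, M.: Fast and robust classification using asymmetric AdaBoost and a detector cascade. In: NIPS, pp. 1311–1318 (2002)
4. Jitkrittum, W., Gupta, N., Menon, A.K., Narasimhan, H., Rawat, A.S., Kumar, S.: When does confidence-based cascade deferral suffice? In: NeurIPS (2023)
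5. Liu, S.X., Regol, F., Valkanas, A., Rebeschini, P., Coates, M.: Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709 (2026)
6. Guo, D., Wu, J., Yiu, S.M.: When do early-exit networks generalize? A PAC-Bayesian theory of adaptive depth. arXiv:2604.15764 (2026)
7. Vovk, V.: Aggregating strategies. In: COLT (1990)
8. Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D.P., Schapire, R.E., Warmuth, M.K.: How to use expert advice. Journal of the ACM 44(3), 427–485 (1997)
9. Hanneke, S., Larsen, K.G., Zhivotovskiy, N.: Revisiting agnostic PAC learning. In: FOCS (2024)
10. Helmbold, D.P., Littlestone, N., Long, P.M.: On-line learning with linear loss constraints. Information and Computation 161(2) (2000)
11. Scott, C., Nowak, R.: A Neyman–Pearson approach to statistical learning. IEEE Transactions on Information Theory 51(11) (2005)
12. Kalan, M.M., Kpotufe, S.: Distribution-free rates in Neyman–Pearson classification. arXiv preprint (2024)
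13. Bousquet, O., Zhivotovskiy, N.: Fast classification rates without standard margin assumptions. Information and Inference 10(4) (2021)
14. Neu, G., Zhivotovskiy, N.: Fast rates for online prediction with abstention. In: COLT (2020)
15. Bhaskara, A., Gollapudi, S., Im, S., Kollias, K., Munagala, K.: Online learning and bandits with queried hints. In: ITCS (2023)
16. Aden-Ali, I., Høgsgaard, M.M., Larsen, K.G., Zhivotovskiy, N.: Majority-of-three: The simplest optimal learner? In: COLT (2024)
17. Catoni, O.: PAC-Bayesian Supervised Classification. IMS Lecture Notes–Monograph Series, vol. 56 (2007)
18. Xu, A., Raginsky, M.: Information-theoretic analysis of generalization capability of learning algorithms. In: NIPS (2017)
19. Bu, Y., Zou, S., Veeravalli, V.V.: Tightening mutual information-based bounds on generalization error. IEEE Journal on Selected Areas in Information Theory 1(1) (2020)
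20. Langford, J., Shawe-Taylor, J.: PAC-Bayes and margins. In: NIPS (2002)
21. Audibert, J.-Y.: Progressive mixture rules are deviation suboptimal. In: NIPS (2007)
22. Haussler, D.: Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. Journal of Combinatorial Theory, Series A 69(2), 217–232 (1995)
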